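# Centaur: Tuning Many Learning Rates at an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing $m$ learning rates at once, for instance one per layer, or more generally a preconditioner from an $m$-dimensional convex cone. Known guarantees for this problem lose a multiplicative factor against the best tuned method. We show that with exact gradients this loss is unnecessary. If $\kappa_*$ is the condition number under the unknown best preconditioner, our method, Centaur, needs $\mathcal O(\sqrt{\kappa_*}\log(1/\epsilon))+\tilde{\mathcal O}(m)$ oracle calls, and the second term does not depend on $\epsilon$. The previous leading terms were $\sqrt m\,\kappa_*\log(1/\epsilon)$ for multidimensional backtracking and, asymptotically, $\kappa_*\log(1/\epsilon)$ for online scaling. At the same additive cost, Centaur attains the tuned complexity on Lipschitz, Hölder-smooth and smooth convex problems. For layer-wise learning rates on strongly convex problems, we prove a lower bound that matches up to one logarithm in the additive term. The method rests on the observation that the distance certificate of D-Adaptation and Prodigy is convex in the learning rates.

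## 1 Introduction

The variables of a large optimization problem often fall into groups with very different scales, such as the layers of a model. A separate learning rate for each group can speed up a gradient method by an arbitrarily large factor. Finding these rates is the difficulty. On a smooth problem, backtracking finds a single rate at a small additive cost, but a grid over $m$ rates has size exponential in $m$.

We study the problem
$$\min_{x\in\mathbb R^p} f(x),$$
where $f$ is convex, with minimum value $f_*$ and a nonempty solution set $X_*$. An oracle call at $x$ returns $f(x)$ and some $g\in\partial f(x)$. A choice of learning rates is a matrix $P$ in the step $x-Pg$, taken from a known convex cone $\mathcal K$ of dimension $m$. The main example is the *layer-wise cone* of matrices $\mathrm{diag}(\eta_1I,\dots,\eta_mI)$ with $\eta_j>0$.

Write $\|u\|_P^2=\langle u,Pu\rangle$. Suppose that $f$ is $1$-smooth and $1/\kappa_*$-strongly convex in the norm $\|\cdot\|_{P_*^{-1}}$ for some $P_*\in\mathcal K$. Given $P_*$, an accelerated method needs $\mathcal O(\sqrt{\kappa_*}\log(1/\epsilon))$ calls. Kunstner et al. (2023) introduced the problem of competing with an unknown diagonal $P_*$, and obtained $\mathcal O(\sqrt m\,\kappa_*\log(1/\epsilon))+\tilde{\mathcal O}(m)$ calls. Gao et al. (2024) improved the leading term asymptotically to $\kappa_*\log(1/\epsilon)$. In the non-smooth case, running a coin-betting method on each layer multiplies the tuned complexity by a logarithm. To our knowledge, the following question has remained open in both settings.

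> Can one match the complexity of the best tuned method, up to an absolute constant and an additive term that does not depend on the accuracy?

We answer it affirmatively. Our starting point is the certificate behind D-Adaptation (Defazio and Mishchenko, 2023) and Prodigy (Mishchenko and Defazio, 2023). For any weights $\lambda_i\ge0$ and any $x_*\in X_*$,
$$\|x_0-x_*\|\ \ge\ \hat d=\frac{\sum_i\lambda_i\langle g_i,x_0-x_i\rangle}{\|\sum_i\lambda_ig_i\|}.\tag{1}$$
Prodigy exploits the freedom in the weights to estimate one scalar quickly. We optimize the weights separately for every candidate $P$, and use the certificate as evidence against candidates under which the solution is provably far away.

### Contributions

- We prove a center-of-gravity inequality for the certificate (Lemma 1). It holds with an absolute constant in every dimension.
- For any cone $\mathcal K$, we obtain the tuned accelerated linear rate (Theorem 2) and the tuned rate for every Hölder exponent (Theorem 3), at an additive cost of $m$ times a logarithm.
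- For the layer-wise cone, we show that the deterministic complexity of the strongly convex problem lies between $\Omega(\sqrt{\kappa_*}\log(1/\epsilon)+m)$ and $\mathcal O(\sqrt{\kappa_*}\log(1/\epsilon)+m\log(2\min\{m,\kappa_*\}))$, however badly the layers are scaled (Theorem 4 and Corollary 1).

These are results on oracle complexity. Like the classical center-of-gravity method, Centaur computes exact volumes and means between calls, and we do not bound the cost of doing so. The integrals are over $m$ dimensions rather than $p$.

## 2 Centaur Approach

Throughout, $\mathcal K$ is a convex cone of symmetric positive definite matrices that contains $I$ and whose linear span has dimension $m$. Volumes and integrals refer to Lebesgue measure on this span. We write
$$\mathcal K_R=\{P\in\mathcal K:P\preceq RI\},\qquad D_P(x)=\min_{x_*\in X_*}\|x-x_*\|_{P^{-1}}.$$

A candidate $P$ can fail by being too large or too small. We have a convex test for each.

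**Definition 1.** A matrix $P\succ0$ is *$\delta$-safe* if, for all $x,u$ and all $g\in\partial f(x)$,
$$f(u)\le f(x)+\langle g,u-x\rangle+\tfrac12\|u-x\|_{P^{-1}}^2+\delta .$$

Let $M(u)=\max_i\{f(x_i)+\langle g_i,u-x_i\rangle\}$ be the model built from all calls made so far. It satisfies $M\le f$, with equality at the queried points. Taking $u=x-Pg$ shows that every $\tau$-safe $P$ passes the test
$$M(x-Pg)+\tfrac12\langle g,Pg\rangle\le f(x)+\tau.\tag{2}$$
This constraint is convex in $P$. Such cuts on overly large learning rates are due to Kunstner et al. (2023).

Learning rates that are too small always pass (2), and this is where the certificate enters. Fix a center $c$ and a guess $\phi$ for $f_*$. If $M(u)\le\phi$, then summing the inequalities that define $M$ and applying Cauchy–Schwarz gives
$$\|u-c\|_{P^{-1}}\ge\frac{\sum_i\lambda_i\big(\langle g_i,c-x_i\rangle+f(x_i)-\phi\big)}{\|\sum_i\lambda_ig_i\|_P}.$$
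This is (1) in the geometry of $P$, with the function values retained. By duality, the square of the best such bound is
$$\psi(P,\phi)=\inf\big\{\|u-c\|_{P^{-1}}^2: M(u)\le\phi\big\}.$$
The function $\psi$ is jointly convex, and $\psi(P,f_*)\le D_P(c)^2$. Given parameters $B,\kappa\ge0$, our second test is therefore also convex:
$$\psi(P,\phi)\le B+\kappa\,(f(c)-\phi).\tag{3}$$

Rejecting a single candidate by (3) may take as long as a whole tuned run, so trying candidates in turn would have a multiplicative cost. Instead, we weight all candidates by $e^{-\psi/\theta}$, for a temperature $\theta>0$, and average the points $z(P)$ that attain the infimum in $\psi$. The map $P\mapsto z(P)$ is nonlinear, so the usual center-of-gravity inequality does not apply to this average. The next lemma, proved in the appendix, shows that its conclusion survives for cuts of sufficient depth.

**Lemma 1.** Let $\theta>0$, and let $\mathcal P\subseteq\mathcal K_R$ be convex with positive volume. For $V\subseteq\mathbb R^p$ define
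$$\psi_V(P)=\inf_{u\in V}\|u-c\|^2_{P^{-1}},\qquad Z(V)=\int_{\mathcal P}e^{-\psi_V(P)/\theta}\,dP .$$
Let $V$ be closed and convex, with $\psi_V$ bounded on $\mathcal P$, and let $z(P)$ attain $\psi_V(P)$. Let $\bar P$ and $\bar z$ be the means of $P$ and $z(P)$ under the density $e^{-\psi_V/\theta}/Z(V)$ on $\mathcal P$. Then, for every $g\in\mathbb R^p$ and every $a>\sqrt{8\theta}\,\|g\|_{\bar P}$,
$$Z\big(V\cap\{u:\langle g,u-\bar z\rangle\le-a\}\big)\le\Big(1-\frac1{2e}\Big)Z(V).$$

When a cut is too shallow for the lemma, an accelerated step with preconditioner $\bar P$ either decreases $f$ or violates (2). Every iteration thus makes progress. The method is part center-of-gravity method and part gradient method, which explains its name.

Algorithm 1 maintains the best point $y$ and a convex set $W$ of surviving pairs $(P,\phi)$. We write $W(\phi)=\{P:(P,\phi)\in W\}$ and $v(\phi)=\operatorname{vol}W(\phi)$. The model $M$ is updated after each call.

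---

**Algorithm 1** Centaur

1. **Input:** $x_0$, $\Delta_0>0$, $R>0$, $B\ge0$, $\kappa\ge0$, an integer $S\ge0$.
2. Query $x_0$. Set $y=x_0$ and $W=\mathcal K_R\times[f(x_0)-\Delta_0,\ f(x_0)]$.
3. **For** each stage $s=0,\dots,S$:
   - Set $\Delta_s=2^{-s}\Delta_0$, $\ N_s=1+\sqrt{B/\Delta_s+\kappa}$, $\ \theta_s=N_s\Delta_s/16$, $\ \tau_s=\Delta_s/(4N_s)$.
   - Set $c=y$ if $\kappa>0$, and $c=x_0$ otherwise. Remove from $W$ all pairs violating (3).
   - **While** $v(f(y)-\Delta_s)>e^{-N_s}\,v(f(y))$:
     - Set $\ell=f(y)-\Delta_s$.
     - Compute $\bar P,\bar z$ as in Lemma 1, with $\mathcal P=W(\ell)$, $V=\{M\le\ell\}$ and $\theta=\theta_s$.
     - Query $x=y+(\bar z-y)/N_s$, obtaining $g$. Then query $x'=x-\bar Pg$.
     - Replace $y$ by the best of $y,x,x'$.
     - Remove from $W$ all pairs that have $\phi>f(y)$, violate (2) with $\tau=\tau_s$, or violate (3).
4. **Return** $y$.

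---

Whenever the loop is entered, $W(\ell)$ has positive volume and (3) bounds $\psi(\cdot,\ell)$ on it, so the means exist. Our basic guarantee is the following.

**Theorem 1.** Let $\Delta_0\ge f(x_0)-f_*$. Suppose that some $P_*\in\mathcal K$ is $\tau_S$-safe, satisfies $rI\preceq P_*\preceq RI$ with $r>0$, and satisfies
$$2D_{P_*}(c)^2\le B+\kappa(f(c)-f_*)$$
for every center $c$ used. Let $\Lambda=m\log(2R/r)$. Then Algorithm 1 makes at most $1+666\big(\Lambda+\sum_{s=0}^SN_s\big)$ calls, and its output satisfies
$$f(y)-f_*\le\Delta_S\max\{1,\Lambda/N_S\}.$$

The cost $\Lambda$ is paid once, however many stages there are.

The remaining parameters are set by doubling a single budget. For $T=2,4,8,\dots$, we run Algorithm 1 afresh, abort it after $5000T$ calls, and keep the best point seen. We count the calls made until that point has gap at most $\epsilon$. There are two schedules.

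- **Schedule I** takes a bound $\Delta_0\ge f(x_0)-f_*$, a target $\epsilon\le\Delta_0/2$ and any guess $\eta_0>0$. With $J=\lceil\log_2(\Delta_0/\epsilon)\rceil$, it sets
$$B=0,\qquad\kappa=(T/J)^2,\qquad S=2J,\qquad R=\eta_0e^{T/m}.$$
- **Schedule II** takes a target $\epsilon>0$ and any guess $d_0>0$. It sets
$$B=\Delta_0=\epsilon T^2/16,\qquad\kappa=0,\qquad S=2\log_2(T/2),\qquad R=(2d_0^2/B)\,e^{T/m}.$$

**Theorem 2.** Suppose that $P_*\in\mathcal K$ is $0$-safe and that $D_{P_*}(x)^2\le2\kappa_*(f(x)-f_*)$ for all $x$, where $\kappa_*\ge1$. Let $\rho\ge1$ satisfy $\rho^{-1}I\preceq P_*/\eta_0\preceq\rho I$. Then Schedule I reaches gap $\epsilon$ within
$$\mathcal O\Big(\sqrt{\kappa_*}\,\log\frac{\Delta_0}{\epsilon}+m\log(2\rho)\Big)\ \text{calls}.$$

The growth condition holds, in particular, when $f$ is $1/\kappa_*$-strongly convex in $\|\cdot\|_{P_*^{-1}}$. Without a growth condition, we have the next result.

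**Theorem 3.** Suppose that for some $Q\in\mathcal K$, $\nu\in[0,1]$ and $H,D>0$, we have $D_Q(x_0)\le D$ and
$$f(u)\le f(x)+\langle g,u-x\rangle+\frac{H}{1+\nu}\|u-x\|_{Q^{-1}}^{1+\nu}\qquad\text{for all }x,u\text{ and }g\in\partial f(x).$$
Let $\rho\ge1$ satisfy $\rho^{-1}I\preceq D^2Q/d_0^2\preceq\rho I$. Then Schedule II reaches gap $\epsilon$ within
$$\mathcal O\bigg(\Big(\frac{HD^{1+\nu}}{\epsilon}\Big)^{\frac2{1+3\nu}}+m\log(2\rho)\bigg)\ \text{calls}.$$

All hidden constants are absolute. None of $P_*,\kappa_*,Q,\nu,H,D,\rho$ is an input, so the bounds hold for the best choice of these quantities. In high dimension, the leading terms are optimal even for methods that are given the preconditioner (Nemirovski and Yudin, 1983).

## 3 Lower Complexity Bounds for Unknown Layer Scales

A gradient contains information about every layer, so one might hope to learn all $m$ scales in far fewer than $m$ calls. Deterministic methods cannot do this, even on quadratics that are almost perfectly conditioned after tuning. A steep layer can hide the curvature of all flatter ones, which lets a resisting oracle reveal one layer per call.

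**Theorem 4.** Fix a partition of the coordinates into $m$ layers and a deterministic first-order method. There are a quadratic $f$ and a layer-wise $P_*$ such that:

- $f$ is $1$-smooth and $\frac12$-strongly convex in $\|\cdot\|_{P_*^{-1}}$;
- $f(0)-f_*\le1$;
- each of the first $m-1$ queries has gap at least $\frac12$.

For $\kappa_*\ge2$, $\epsilon\le\Delta_0/4$ and sufficiently large $p$, deterministic methods need $\Omega(\sqrt{\kappa_*}\log(\Delta_0/\epsilon))$ calls even when $P_*=I$ is known (Nemirovski and Yudin, 1983). Taking the larger of this bound and Theorem 4, the layer-wise problem in this regime requires
$$\Omega\Big(\sqrt{\kappa_*}\log\frac{\Delta_0}\epsilon+m\Big)\ \text{calls}.\tag{4}$$

## 4 Related Work

Several lines of work reduce the need to tune learning rates.

The closest is multidimensional backtracking (Kunstner et al., 2023), which runs a cutting-plane method over diagonal preconditioners using violations of the Armijo condition. Test (2) is their idea. Online scaling (Gao et al., 2024) learns the preconditioner by regret minimization. Both have much cheaper iterations than Centaur and need no target accuracy, but the guarantees quoted above are linear in $\kappa_*$. For an explicitly given matrix, near-optimal structured preconditioners can be computed by semidefinite programming (Jambulapati et al., 2023).

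AdaGrad (Duchi et al., 2011) and its accelerated diagonal variants (Ene et al., 2021) adapt to the scale of the gradients in each coordinate, but rely on a supplied distance scale. Coin betting (Orabona and Tommasi, 2017; Cutkosky and Orabona, 2018) can be run on each layer separately. It then adapts to each distance, at the cost of a logarithmic factor in the complexity.

D-Adaptation, Prodigy, DoG (Ivgi et al., 2023) and the bisection method of Carmon and Hinder (2022) estimate a single distance. The coordinate-wise version of Prodigy also estimates one number, the $\ell_\infty$ distance. The layer-wise version of DoG was proposed on empirical grounds. With stochastic gradients, a multiplicative loss is unavoidable already for $m=1$ (Carmon and Hinder, 2024), so Theorem 3 does not extend to that setting as stated.

For a fixed $P$, projecting onto a level set of the model is the level method of Lemaréchal et al. (1995), accelerated by Lan (2015). Jiang et al. (2026) give optimal parameter-free methods for unknown growth and smoothness in a fixed geometry. Treating Hölder smoothness as inexact smoothness follows Devolder et al. (2014) and Nesterov (2015). Lemma 1 builds on the inequality of Grünbaum (1960) and its log-concave form (Lovász and Vempala, 2007). The joint convexity of $\|u\|^2_{P^{-1}}$ is classical, and also underlies multiple kernel learning (Micchelli and Pontil, 2005).

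## 5 Deriving Layer-Wise Guarantees

Let $\mathcal K$ be the layer-wise cone, and write $u^{(j)}$ for the part of $u$ in layer $j$. Under strong convexity, one probe per layer removes all dependence on the initial scaling.

**Corollary 1.** Suppose that $f$ is $1$-smooth and $1/\kappa_*$-strongly convex in $\|\cdot\|_{P_*^{-1}}$ for some layer-wise $P_*$. Given only $\Delta_0\ge f(x_0)-f_*$ and $\epsilon\le\Delta_0/2$, a deterministic method reaches gap $\epsilon$ within
$$\mathcal O\Big(\sqrt{\kappa_*}\log\frac{\Delta_0}\epsilon+m\log\big(2\min\{m,\kappa_*\}\big)\Big)\ \text{calls}.$$

*Proof.* Write $P_*=\mathrm{diag}(\eta_jI)$, and pick a unit vector $e_j$ in each layer. With $m+1$ calls, compute
$$h_j=2\big(f(x_0+e_j)-f(x_0)-\langle\nabla f(x_0),e_j\rangle\big).$$
Smoothness and strong convexity give $h_j\eta_j\in[1/\kappa_*,1]$. In the variables $\sqrt{h_j}\,x^{(j)}$, the matrix $P_*$ becomes $\mathrm{diag}(h_j\eta_jI)$. Apply Theorem 2 with $\eta_0=1$ and $\rho=\kappa_*$. Finally, $\log t\le t$ with $t=\sqrt{\kappa_*}/m$ gives $m\log(2\kappa_*)\le m\log(2m^2)+2\sqrt{\kappa_*}$. ∎

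This matches (4) up to the logarithm in the additive term. It matches up to a constant when $\kappa_*=\mathcal O(1)$, and also when the tuned complexity is at least $m\log m$.

**Corollary 2.** Suppose that $\|x_0^{(j)}-x_*^{(j)}\|\le D_j$ for some $x_*\in X_*$ and all $j$. The constants $D_j,G_j,L_j$ are positive and unknown to the method.

1. Suppose every subgradient satisfies $\|g^{(j)}\|\le G_j$, and let $\Sigma=\sum_jG_jD_j$. Then Schedule II needs $\mathcal O(\Sigma^2/\epsilon^2+m\log(2\rho))$ calls, where $[1/\rho,\rho]$ contains all the numbers $\Sigma D_j/(G_jd_0^2)$.
2. Suppose $\mathrm{diag}(L_j^{-1}I)$ is $0$-safe, and let $\Sigma=\sum_jL_jD_j^2$. Then Schedule II needs $\mathcal O(\sqrt{\Sigma/\epsilon}+m\log(2\rho))$ calls, where $[1/\rho,\rho]$ contains all the numbers $\Sigma/(L_jd_0^2)$.

*Proof.* Apply Theorem 3 with $D=\sqrt\Sigma$. In the first case take $Q=\mathrm{diag}((D_j/G_j)I)$. Every subgradient then has $\|g\|_Q\le\sqrt\Sigma$, so we may take $\nu=0$ and $H=2\sqrt\Sigma$. In the second case take $Q=\mathrm{diag}(L_j^{-1}I)$ and $\nu=H=1$. ∎

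## 6 Conclusion

With exact gradients, tuning $m$ learning rates costs a constant factor and $\tilde{\mathcal O}(m)$ additional oracle calls, and it is compatible with acceleration. We have not determined whether the logarithm in the additive term is necessary. It also remains open to obtain the same guarantee with iterations as cheap as a gradient step.

## Appendix A. Analysis of Centaur

We use the conventions $\inf\emptyset=\infty$ and $e^{-\infty}=0$.

### A.1 Useful propositions

The identity
$$\|u\|^2_{P^{-1}}=\sup_w\,\{2\langle w,u\rangle-\langle w,Pw\rangle\}$$
shows that $\|u\|^2_{P^{-1}}$ is jointly convex in $(u,P)$. Partial minimization under jointly convex constraints preserves convexity. In particular, $\psi(P,\phi)$ is jointly convex.

**Proposition 1** (Prékopa, 1973). If $h(P,t)\ge0$ is jointly log-concave, then $t\mapsto\int h(P,t)\,dP$ is log-concave.

**Proposition 2.** Let $X$ be a bounded random variable, and let $F$ be a log-concave function with $\Pr(X\ge t)\le F(t)\le1$ for all $t$. Then $F(\mathbb EX)\ge1/e$.

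*Proof.* Let $q(t)=\Pr(X\ge t)$. For any distribution, $\Pr(q(X)\le w)\le w$ for all $w\in[0,1]$. Hence $\mathbb E\log q(X)\ge\int_0^1\log w\,dw=-1$. By Jensen's inequality,
$$\log F(\mathbb EX)\ge\mathbb E\log F(X)\ge\mathbb E\log q(X)\ge-1.\qquad∎$$

**Proposition 3** (log-concave Grünbaum inequality). Let $\mu$ be a probability measure with a log-concave density and bounded support. If a closed convex set $\mathcal A$ does not contain the mean of $\mu$, then $\mu(\mathcal A)\le1-1/e$.

*Proof.* By separation, there is a linear functional $X$ with $X<\mathbb EX$ on $\mathcal A$. The function $F(t)=\mu(X\ge t)$ is log-concave by Proposition 1. Proposition 2 gives $\mu(X\ge\mathbb EX)\ge1/e$. ∎

### A.2 Proof of Lemma 1

Define
$$V^-=\{u\in V:\langle g,u-\bar z\rangle\le-a\},\qquad V_t=\{u\in V:\langle g,u-\bar z\rangle\ge t\}.$$
If $g=0$, then $V^-$ is empty because $a>0$. So assume $g\ne0$.

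Let $\mu$ be the probability measure in the lemma. The minimizer $z(P)$ is unique and continuous in $P$. It is bounded on $\mathcal P$, since $\|z(P)-c\|^2\le R\,\psi_V(P)$. Thus $X(P)=\langle g,z(P)-\bar z\rangle$ is a bounded random variable with mean zero under $\mu$.

*Step 1: the discarded side has large weight.* The function $(P,t)\mapsto\psi_{V_t}(P)$ is jointly convex. By Proposition 1, $F(t)=Z(V_t)/Z(V)$ is log-concave. We have $F\le1$ because $V_t\subseteq V$.

If $X(P)\ge t$, then $z(P)\in V_t$ and $\psi_{V_t}(P)=\psi_V(P)$. Therefore $F(t)\ge\mu(X\ge t)$, and Proposition 2 gives
$$Z(V_0)\ge Z(V)/e.\tag{5}$$

*Step 2: the two sides share little weight.* The point $z(P)$ is the projection of $c$ onto $V$ in the norm $\|\cdot\|_{P^{-1}}$. So for every $u\in V$,
$$\|u-c\|^2_{P^{-1}}\ge\psi_V(P)+\|u-z(P)\|^2_{P^{-1}}\ge\psi_V(P)+\frac{\langle g,u-z(P)\rangle^2}{\|g\|_P^2}.$$
If $X(P)\ge-a/2$, then $|\langle g,u-z(P)\rangle|\ge a/2$ for all $u\in V^-$. Otherwise, the same holds for all $u\in V_0$. Hence one of $\psi_{V^-}(P)$ and $\psi_{V_0}(P)$ is at least $\psi_V(P)+a^2/(4\|g\|_P^2)$, and the other is at least $\psi_V(P)$. Using $e^{-w}\le1/(ew)$ for $w>0$, we obtain
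$$e^{-\psi_{V^-}(P)/\theta}+e^{-\psi_{V_0}(P)/\theta}\le e^{-\psi_V(P)/\theta}\Big(1+\frac{4\theta\|g\|_P^2}{e\,a^2}\Big).$$
The quantity $\|g\|_P^2$ is linear in $P$, so integrating over $\mathcal P$ gives
$$Z(V^-)+Z(V_0)\le\Big(1+\frac{4\theta\|g\|_{\bar P}^2}{e\,a^2}\Big)Z(V)\le\Big(1+\frac1{2e}\Big)Z(V).$$
Subtracting (5) proves the lemma. ∎

### A.3 Analysis of one run

Throughout this subsection, the assumptions of Theorem 1 hold.

**Lemma 2.** Initially and after every update of $W$:

1. $W$ is convex, and $W(\phi)\subseteq W(\phi')$ whenever $\phi\le\phi'\le f(y)$.
2. $v(f(y))\ge v(f_*)\ge e^{-\Lambda}\operatorname{vol}\mathcal K_R$.

Moreover, $v(f(y))$ starts at $\operatorname{vol}\mathcal K_R$ and never increases.

*Proof.* Every constraint imposed on $W$ is convex. For the inclusion, only constraints of type (3) need attention. Each of them holds at $(P,f(c))$, for its own center $c$, because $M(c)\le f(c)$ gives $\psi(P,f(c))=0$. If it also holds at $(P,\phi)$, then by convexity it holds at $(P,\phi')$ for all $\phi'\in[\phi,f(c)]$. Since $f(y)\le f(c)$, the first claim follows. The last claim follows from the first, because $W$ only shrinks and $f(y)$ never increases.

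For the second claim, let $\mathcal G=\frac12P_*+\mathcal K_{r/2}$. Every $P\in\mathcal G$ lies in $\mathcal K$ and satisfies $\frac12P_*\preceq P\preceq P_*\preceq RI$.

- Since $P\preceq P_*$, the matrix $P$ is $\tau_S$-safe. As $\tau_s\ge\tau_S$, it passes every test (2).
- Since $P\succeq\frac12P_*$, we have $\psi(P,f_*)\le D_P(c)^2\le2D_{P_*}(c)^2$. So $(P,f_*)$ passes every test (3).

Also $f(x_0)-\Delta_0\le f_*\le f(y)$. Therefore $\mathcal G\subseteq W(f_*)$ throughout, and $\operatorname{vol}\mathcal G=(r/(2R))^m\operatorname{vol}\mathcal K_R$. ∎

Within stage $s$, define the potential
$$Z=\int_{W(\ell)}e^{-\psi(P,\ell)/\theta_s}\,dP,\qquad\ell=f(y)-\Delta_s .$$

**Lemma 3.** No iteration of stage $s$ increases $Z$. Each iteration either multiplies $Z$ by at most $e^{-1/5}$ or decreases $f(y)$ by at least $\Delta_s/(2N_s)$.

*Proof.* We drop the index $s$. During an iteration the model grows, $W$ shrinks and the level does not increase. The integrand therefore cannot increase, and by Lemma 2 the domain cannot grow. This proves the first claim.

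Let $y$ and $\ell$ denote their values at the start of the iteration, and put
$$a=f(x)+\langle g,\bar z-x\rangle-\ell.$$

*Case 1: $f(x')+\frac12\|g\|^2_{\bar P}>f(x)+\tau$.* The updated model has $M(x')=f(x')$, so $\bar P$ violates (2). In the span of $\mathcal K$, constraint (2) defines a closed convex set, which contains the new domain of integration. By Proposition 3, $Z$ is multiplied by at most $1-1/e<e^{-1/5}$.

*Case 2: $a>\sqrt{8\theta}\,\|g\|_{\bar P}$.* Every point $u$ of the new level set belongs to the old one. It also satisfies $f(x)+\langle g,u-x\rangle\le\ell$, that is, $\langle g,u-\bar z\rangle\le-a$. By Lemma 1, $Z$ is multiplied by at most $1-1/(2e)<e^{-1/5}$.

*Case 3: neither inequality holds.* The linearization of $f$ at $x$ is at most $f(y)$ at $y$, and it equals $\ell+a$ at $\bar z$. Since $x=(1-1/N)y+\bar z/N$,
$$f(x)\le\Big(1-\frac1N\Big)f(y)+\frac{\ell+a}N=f(y)-\frac\Delta N+\frac aN .$$
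Consequently,
$$
\begin{aligned}
f(x')&\le f(y)-\frac\Delta N+\frac{\sqrt{8\theta}}N\|g\|_{\bar P}-\frac12\|g\|^2_{\bar P}+\tau\\
&\le f(y)-\frac\Delta N+\frac{4\theta}{N^2}+\tau\\
&=f(y)-\frac{\Delta}{2N}.\qquad∎
\end{aligned}
$$

**Lemma 4.** When stage $s$ ends, for every $t\ge\Delta_s$,
$$v(f(y)-t)\le e^{-N_st/\Delta_s}\,v(f(y)).$$

*Proof.* Since $W$ is convex, $v$ is log-concave by Proposition 1. Together with the exit condition, this gives
$$e^{-N_s}v(f(y))\ge v(f(y)-\Delta_s)\ge v(f(y)-t)^{\Delta_s/t}\,v(f(y))^{1-\Delta_s/t}.$$
Rearrange, using $v(f(y))>0$ from Lemma 2. ∎

Let $f_s$ and $v_s$ be the values of $f(y)$ and $v(f(y))$ just before stage $s$ begins. Let $v_{S+1}$ be the final value of $v(f(y))$.

**Lemma 5.** Stage $s$ ends after at most $333\big(N_s+\log(v_s/v_{s+1})\big)$ iterations.

*Proof.* Write $N,\Delta,\theta$ for the parameters of the stage. Consider a moment at which $k$ of its iterations are complete and the loop condition holds. Put
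$$t=f_s-f(y),\qquad\gamma=\log\frac{v_s}{v(f(y))}.$$
By Lemma 2, $0\le\gamma\le\Lambda$. We first claim that
$$t\le\Delta\,(2+4\gamma/N).\tag{6}$$
For $s=0$ this follows from $t\le f(x_0)-f_*\le\Delta_0$. Let $s\ge1$, and suppose that $t>2\Delta=\Delta_{s-1}$. The set $W$ has only shrunk since stage $s-1$ ended, so Lemma 4 gives
$$v(f(y))\le v_s\,e^{-N_{s-1}t/(2\Delta)}.$$
Since $N_{s-1}\ge N/2$, we get $\gamma\ge Nt/(4\Delta)$, which proves (6).

By (6), at most $2Nt/\Delta\le4N+8\gamma$ of the completed iterations decreased $f(y)$ by $\Delta/(2N)$ or more.

To count the others, we bound $Z$ from below. Either $\kappa=0$ or $f(c)=f_s$. So for $P\in W(\ell)$, inequalities (3) and (6) give
$$\frac{\psi(P,\ell)}\theta\le\frac{B+\kappa(t+\Delta)}\theta\le\frac{N^2(t+\Delta)}{N\Delta/16}\le48N+64\gamma .$$
The loop condition gives $v(\ell)>e^{-N-\gamma}v_s$. Therefore
$$Z\ge v_s\,e^{-49N-65\gamma}.$$
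At the start of the stage, $Z\le v_s$. By Lemma 3, the other iterations number at most $5(49N+65\gamma)$.

Altogether $k\le249N+333\gamma$. Since $\gamma\le\Lambda$, the stage ends. Now apply this bound just before its last iteration, if there is one, and use $\gamma\le\log(v_s/v_{s+1})$ and $N\ge1$. ∎

**Proof of Theorem 1.** By Lemma 2,
$$\sum_{s=0}^S\log\frac{v_s}{v_{s+1}}=\log\frac{v_0}{v_{S+1}}\le\Lambda.$$
Each iteration makes two calls, so summing Lemma 5 gives the bound on the number of calls.

At the end of the run, let $t=f(y)-f_*$. If $t\ge\Delta_S$, then Lemmas 2 and 4 give
$$e^{-\Lambda}\operatorname{vol}\mathcal K_R\le v(f_*)\le e^{-N_St/\Delta_S}\operatorname{vol}\mathcal K_R.$$
Hence $t\le\Delta_S\Lambda/N_S$. ∎

### A.4 Analysis of the schedules

For each schedule, we show that every run whose budget $T$ exceeds a stated threshold finishes within $5000T$ calls and has gap at most $\epsilon$. The budgets double, so the total cost up to the first such run is within a constant factor of the threshold.

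**Proof of Theorem 2.** Let
$$T\ge\max\{2\sqrt{\kappa_*}\,J,\ m\log(2\rho)\}.$$
Then $\kappa\ge4\kappa_*$, so the distance condition of Theorem 1 holds for every center. Also $R\ge\rho\eta_0$. Theorem 1 therefore applies with $r=\eta_0/\rho$ and
$$\Lambda=T+m\log(2\rho)\le2T.$$

Every stage has $N_s=1+T/J$. Since $J\le T/2$,
$$\sum_{s=0}^SN_s=(2J+1)(1+T/J)\le3J+3T\le4.5\,T.$$
The run thus makes at most $1+666\cdot6.5\,T\le5000T$ calls. Its gap is at most
$$2^{-2J}\Delta_0\cdot2J\le2^{-J}\Delta_0\le\epsilon.\qquad∎$$

**Proof of Theorem 3.** Put $\epsilon'=\epsilon/32$, so that $B=2\epsilon'T^2$. Let
$$T\ge\max\Big\{2,\ \big(HD^{1+\nu}/\epsilon'\big)^{\frac2{1+3\nu}},\ m\log(2\rho)\Big\},\qquad P_*=\frac{2D^2}{B}\,Q .$$

We first check that $P_*$ is safe. Set $b=DT^{-3/2}$. The choice of $T$ gives $Hb^{1+\nu}\le\epsilon'/T$. By the weighted AM–GM inequality, $w^{1+\nu}\le\frac{1+\nu}2w^2+\frac{1-\nu}2$ for $w\ge0$. Taking $w=\|u\|_{Q^{-1}}/b$ yields
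$$\frac H{1+\nu}\|u\|_{Q^{-1}}^{1+\nu}\le\frac{\epsilon'}{2T}\Big(\frac{T^3\|u\|^2_{Q^{-1}}}{D^2}+1\Big)=\frac12\|u\|^2_{P_*^{-1}}+\frac{\epsilon'}{2T}.$$
So $P_*$ is $\epsilon'/(2T)$-safe. The last stage has $\Delta_S=8\epsilon'$ and $N_S=1+T/2\le T$. Hence $\tau_S\ge2\epsilon'/T$, and $P_*$ is $\tau_S$-safe.

The other assumptions of Theorem 1 hold as well:

- The only center is $x_0$, and $2D_{P_*}(x_0)^2=B\,D_Q(x_0)^2/D^2\le B$.
- Definition 1, applied at the nearest minimizer with $g=0$, gives $f(x_0)-f_*\le B/4+\epsilon'/(2T)\le\Delta_0$.
- With $r=2d_0^2/(B\rho)$, we have $rI\preceq P_*\preceq RI$ and $\Lambda=T+m\log(2\rho)\le2T$.

Since $N_s=1+2^{s/2}$,
$$\sum_{s=0}^SN_s\le(2\log_2T-1)+\frac{T/2}{1-2^{-1/2}}\le3T.$$
The run thus makes at most $1+666\cdot5T\le5000T$ calls. As $\Lambda/N_S\le4$, its gap is at most $4\Delta_S=\epsilon$. ∎

## Appendix B. Lower Complexity Theory

**Proof of Theorem 4.** Fix a vector $b$ whose part in every layer has norm one. The oracle labels the layers $1,\dots,m$ as the queries arrive. With respect to the final labels, the objective is
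$$f(x)=\tfrac12\|AL^{-1}x\|^2-\langle b,x\rangle,\qquad A=\mathrm{diag}(7^{m-1}I,\dots,7I,I).$$
Here $L$ is block lower triangular, with identity blocks on its diagonal and blocks of spectral norm at most one below it.

*Answering the queries.* Before query $x_t$, where $1\le t\le m-1$, the labels $1,\dots,t-1$ and the corresponding block columns of $L$ are fixed. By forward substitution, write $x_t$ as a vector in the range of these columns plus a remainder $w$ that vanishes on the labelled layers.

Give label $t$ to an unlabelled layer on which $w$ has the largest norm. Define block column $t$ to be zero on the earlier layers, the identity on layer $t$, and
$$L_{it}=\frac{w^{(i)}(w^{(t)})^\top}{\|w^{(t)}\|^2}$$
on each unlabelled layer $i$. If $w=0$, take $L_{it}=0$ instead. Then $\|L_{it}\|\le1$, and this block column maps $w^{(t)}$ to $w$.

It follows that $x_t=L\zeta$ for a known vector $\zeta$ supported on layers $1,\dots,t$, however $L$ is completed. The oracle returns
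$$f(x_t)=\tfrac12\|A\zeta\|^2-\langle b,x_t\rangle,\qquad\nabla f(x_t)=L^{-\top}A^2\zeta-b .$$
Since $L^\top$ is block upper triangular, the vector $L^{-\top}A^2\zeta$ is supported on layers $1,\dots,t$ and depends only on the leading $t\times t$ blocks of $L$. The answer is therefore consistent with all later choices. After $m-1$ queries, the remaining layer receives label $m$.

*Conditioning.* Let $C=ALA^{-1}$. Its $k$-th block subdiagonal has norm at most $7^{-k}$, so $\|C-I\|\le1/6$. Since $AL^{-1}=C^{-1}A$,
$$(6/7)^2A^2\preceq\nabla^2f\preceq(6/5)^2A^2 .$$
Take $P_*=(5/6)^2A^{-2}$. Then $f$ is $1$-smooth and $\frac{25}{49}$-strongly convex in $\|\cdot\|_{P_*^{-1}}$, and $\frac{25}{49}>\frac12$.

*The gap.* Let $\beta=A^{-1}L^\top b=C^\top A^{-1}b$. Completing the square gives
$$f(x)-f_*=\tfrac12\|AL^{-1}x-\beta\|^2.$$
At the origin, this is at most $\frac12\cdot(\frac76)^2\cdot\frac{49}{48}<1$. For $t\le m-1$, the vector $AL^{-1}x_t$ vanishes on layer $m$, while $\beta^{(m)}=b^{(m)}$ has norm one. Hence $f(x_t)-f_*\ge\frac12$. ∎
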